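\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Path}{Path}

\title{Worst-case error bounds for sparse classifiers with general convex losses:\\ a gap between every penalty and an averaged Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the L2 estimation of a $k$-sparse risk minimizer in dimension $p$ from $n$ samples. The loss is any convex function that is Lipschitz for the L1 norm, as in structured classification. Its Lipschitz constant has a bounded second moment, and only the theoretical loss is assumed to be curved. We show that penalization is polynomially suboptimal in this framework. For $n\gtrsim k^{7/6}$ there is a loss such that, for every lower semicontinuous penalty, convex or not, some distribution gives the whole regularization path a squared error of at least $k^{7/6}/n$, up to logarithms and with constant probability. A polynomial gap persists for uniformly Lipschitz losses when each variable carries polynomially more than $n$ coefficients. For $n\gtrsim k^{3/2}$, the best worst-case rate of a norm penalty is $k^{3/2}/n$ and Slope attains it, all up to logarithms. In contrast, a trimmed average of Slope fits attains the minimax rate $(k/n)\log(ep/k)$ once $n$ exceeds $k\log(ep/k)$ by a squared logarithm. It needs neither the sparsity nor the curvature as an input.
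\end{abstract}

\section{Introduction}

Most sparse estimators minimize an empirical loss plus a penalty, and much of their theory asks which penalty is best. For least squares the answer is known. The minimax rate $(k/n)\log(ep/k)$ is reached by an intractable L0 penalty \cite{BTW} and, under a restricted eigenvalue condition, by the convex Slope penalty \cite{Bogdan,BLT}. Neither needs to know $k$.

\medskip

Dedieu \cite{Dedieu} studies the same rate in classification. There the target is the minimizer of a theoretical loss, no generative model is assumed, and the loss is a convex Lipschitz function of one linear score. Related bounds appear in \cite{ACL,AG}. Such analyses rely on a uniform deviation bound or on restricted strong convexity of the empirical loss \cite{NRWY}. For a single score, the contraction inequality supplies these. The loss of a structured classifier, however, is a maximum over exponentially many scores, and can be an essentially arbitrary convex Lipschitz function. For general convex losses, Agarwal, Negahban and Wainwright \cite{ANW} obtain the rate $(k/n)\log p$ with a multi-stage stochastic gradient method tuned with the sparsity and the curvature. This leaves open whether some penalty achieves the optimal rate, and whether that rate can be reached adaptively.

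\medskip

Earlier negative results do not settle the first question. Unpenalized empirical minimization can fail for convex Lipschitz losses \cite{SSSS,Feldman,BL}; see \cite{CLY,ZYJ} for upper bounds. In those examples a ridge penalty restores the optimal slow rate \cite{SSSS}. In linear regression, \cite{ZWJ} proves a polynomial gap for coordinate-separable penalties on ill-conditioned designs, and \cite{CM} proves a gap for convex penalties in proportional asymptotics. The closest result is \cite{SSK}, where every penalty fails, but the individual losses there are not convex.

\medskip

\noindent\textbf{What this paper shows:} We work with convex losses whose Lipschitz constant has a bounded second moment and whose expectation grows quadratically around a sparse minimizer. Each variable may carry $K\ge1$ coefficients. Subject to the sample size conditions in the theorems, we prove three results.
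\begin{itemize}
\item For every lower semicontinuous penalty fixed before seeing the data, the worst-case squared error exceeds $k/n$ by a factor $(kK)^{1/6}$, up to logarithms. This holds even if the support is known and an oracle chooses the tuning parameter. For uniformly Lipschitz losses we obtain the factor $(K/n)^{1/5}$, again up to logarithms (Theorem \ref{thm:any}).
\item For the best norm penalty the factor is $(kK)^{1/2}$ up to logarithms, and Slope achieves it (Theorems \ref{thm:norm} and \ref{thm:slope}).
\item A trimmed average of Slope fits attains the minimax rate $(k/n)\log(ep/k)$, with no factor in $K$, and adapts to the sparsity and the curvature (Theorem \ref{thm:avg}).
\end{itemize}
The lower bounds use losses built for the purpose. They do not apply to the binary hinge or logistic loss.

\medskip

Section \ref{sec:asu} states the assumptions. Section \ref{sec:main} gives the lower bounds. Section \ref{sec:alg} defines the averaged estimator and gives the upper bounds. The proofs are in the appendices.

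\section{General assumptions}\label{sec:asu}

We observe i.i.d.\ data $z_1,\dots,z_n$. The parameter $\beta=(\beta_1,\dots,\beta_p)$ has blocks $\beta_j\in\R^K$; ordinary sparsity is the case $K=1$. For a loss $f$ we write
$$\cL(\beta)=\E f(\beta;z),\qquad \cL_n(\beta)=\frac1n\sum_{i=1}^n f(\beta;z_i).$$
The norm $\|\cdot\|$ is Euclidean, and $\|\beta\|_{(1)}\ge\dots\ge\|\beta\|_{(p)}$ are the sorted block norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Minimizers and subgradients are always chosen measurably.

\subsection{Lipschitz loss function}

\begin{asu}\label{a:lip}
The loss $f(\cdot;z)$ is non-negative and convex, $\cL$ is finite, and
$$|f(\beta;z)-f(\beta';z)|\le M(z)\sum_{j=1}^p\|\beta_j-\beta'_j\|,\qquad \E M(z)^2\le M^2 .$$
We call the problem \emph{uniformly Lipschitz} if $M(z)\le M$ almost surely.
\end{asu}

\paragraph{Example 1: Binary classification and quantile regression.} The hinge, logistic and quantile losses have $K=1$ and $M(z)=\|x\|_\infty$. Bounded features make the problem uniformly Lipschitz. For Gaussian features $M^2$ is of order $\log p$.

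\paragraph{Example 2: Several outputs.} If $f(\beta;z)=\phi(\sum_jx_j\beta_j;y)$ with $\phi(\cdot;y)$ convex and $1$-Lipschitz on $\R^K$, then $M(z)=\|x\|_\infty$. Up to a factor $\sqrt2$, this covers the multiclass hinge and logistic losses.

\paragraph{Example 3: Structured SVM.} Here $K=1$ and
$f(\beta;z)=\max_{y'}\{\mathrm{cost}(y,y')+\ip{\beta}{\phi(x,y')-\phi(x,y)}\}$.
We may take $M(z)=2\max_{y'}\|\phi(x,y')\|_\infty$, whatever the number of labels.

\subsection{Restricted curvature}

Let $\lambda_j=\sqrt{\log(2ep/j)}$. The Slope norm, in its group form \cite{Brzyski}, is $|\beta|_S=\sum_j\lambda_j\|\beta\|_{(j)}$. For $1\le k\le p$ put
$$s=\sum_{j\le k}\lambda_j^2,\qquad\text{so that}\quad k\log(2ep/k)\le s\le 2k\log(2ep/k).$$
Given a set $S^*$ of $k$ blocks, let $h^-$ be the part of $h$ outside $S^*$. Define a seminorm and a norm by
$$T(h)=\frac1{4\sqrt s}\sum_{j=1}^{p-k}\lambda_{k+j}\|h^-\|_{(j)},\qquad N(h)=\max\{\|h\|,T(h)\}.$$
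The dual norm of $N$ is denoted $N^*$.

\begin{asu}\label{a:curv}
The function $\cL$ has a minimizer $\beta^*$ that vanishes outside $S^*$. For some $\kappa,R>0$,
\begin{equation}\label{eq:curv}
\cL(\beta^*+h)-\cL(\beta^*)\ge\kappa\|h\|\min\{\|h\|,R\}
\end{equation}
for all $h$ in the cone $\{T(h)\le\|h\|\}$.
\end{asu}

This plays the role of the restricted eigenvalue and the growth radius in \cite{Dedieu}, on a cone of the type used in \cite{BLT}. No differentiability is needed. Assumptions \ref{a:lip} and \ref{a:curv} together imply $\kappa R\le M$.

\subsection{Growth condition}

\begin{asu}\label{a:growth}
For a large enough absolute constant $C_0$, we have $n\ge C_0\dfrac{M^2}{\kappa^2R^2}\,s\log^2(2nK)$.
\end{asu}

Unlike \cite{Dedieu}, we do not require $p\le k^{3/2}$.

\section{Main results}\label{sec:main}

Our lower bounds apply to all tuning parameters at once.

\begin{defn}
A \emph{penalty} is a lower semicontinuous function $\Omega:\R^{pK}\to\R\cup\{+\infty\}$ that does not depend on the data. Its \emph{path} is
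$$\Path(\Omega)=\{\beta:\ \cL_n(\beta)\le\cL_n(\beta')\text{ for all }\beta'\text{ with }\Omega(\beta')\le\Omega(\beta)\}.$$
\end{defn}

The path contains every minimizer of $\cL_n+\eta\Omega$ with finite value, and every minimizer of $\cL_n$ on a sublevel set of $\Omega$. The penalty may depend on the loss, on $n,p,k,K,M,\kappa,R$, and on the support, which is $S^*=\{1,\dots,k\}$ throughout this section.

\begin{theorem}\label{thm:any}
Let $\kappa R\le cM$, put $\rho_n^2=M^2k/(\kappa^2n)$, and let $m\ge2$ be an integer with $m\rho_n^2\le R^2$. Consider either of the following cases:
\begin{enumerate}
\item[(a)] $kK\ge Cm^6\log m$, and $\bar r^2=m\rho_n^2/\log(kK)$;
\item[(b)] $K\ge Cnm^5\log m$, and $\bar r^2=m\rho_n^2$.
\end{enumerate}
There is a loss $f$ with the following property. For every penalty $\Omega$ there is a distribution satisfying Assumptions \ref{a:lip} and \ref{a:curv}, with $\|\beta^*\|\le Cm^2\bar r$, under which, with probability at least $1/200$,
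$$\|\beta-\beta^*\|^2\ge c\,\bar r^2\qquad\text{for all }\beta\in\Path(\Omega).$$
In case (b) the problem is uniformly Lipschitz. In both cases \eqref{eq:curv} holds for all $h$.
\end{theorem}

Taking $m\asymp(k/\log k)^{1/6}$ in (a) and $m\asymp n^{1/5}$ in (b), and comparing with Theorem \ref{thm:avg} below, gives two separations.

\begin{cor}
Let $M=\kappa=1$ and let $R$ be a small absolute constant. The lower bounds below hold in the sense of Theorem \ref{thm:any}, and the upper bounds hold at any fixed confidence level.
\begin{enumerate}
\item[(i)] Let $K=1$, $p\le k^{10}$ and $n\ge Ck^{7/6}$, with $k$ large. Every path has worst-case squared error at least $c\,(k/\log k)^{7/6}/n$. The averaged Slope estimator has squared error $O(k\log(2ep/k)/n)$.
\item[(ii)] Let $p=k=1$ and $K=\lceil Cn^2\log n\rceil$, with $n$ large. Over $1$-Lipschitz convex losses on $\R^K$ satisfying \eqref{eq:curv} with $\|\beta^*\|\le1$, every path has worst-case squared error at least $c\,n^{-4/5}$. The averaged estimator has squared error $O(1/n)$.
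\end{enumerate}
\end{cor}

Part (ii) involves no sparsity. By \eqref{eq:curv}, its lower bound also holds for the excess risk. So regularized empirical minimization, which attains the optimal slow rate of stochastic convex optimization, cannot attain the rate $1/n$ under quadratic growth of the theoretical loss.

\subsection{Norm penalties and L0 penalties}

For the usual penalties the gap is larger.

\begin{theorem}\label{thm:norm}
Let $\kappa R\le cM$, and let $m\ge2$ be an integer with $m\rho_n^2\le R^2$. Assume either (c) $kK\ge Cm^2$, or (d) $kK\ge Cn^{1/2}m^{3/2}$. There is a loss with the following property. If $\Omega$ is a norm, or depends only on the support of its argument, then for some distribution satisfying Assumptions \ref{a:lip} and \ref{a:curv}, with probability at least $1/100$,
$$\|\beta-\beta^*\|^2\ge c\,m\rho_n^2\qquad\text{for all }\beta\in\Path(\Omega).$$
In case (d) the problem is uniformly Lipschitz. No bound on $\|\beta^*\|$ is claimed.
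\end{theorem}

Theorem \ref{thm:slope} shows that case (c) is sharp up to logarithms. Case (d) covers ordinary sparsity with uniformly Lipschitz losses. For $K=1$, fixed $M,\kappa,R$ and $k^{5/4}\lesssim n\lesssim k^2$, it gives the Lasso, Slope and BIC a worst-case squared error of order at least $k^{5/3}/n^{4/3}$.

We do not know whether the exponents in Theorem \ref{thm:any} are sharp. We also leave open whether some other penalty is minimax for uniformly Lipschitz losses when $K=1$. Penalties built from the data, such as that of the adaptive Lasso, are outside both theorems.

\subsection{A hard instance}

Both theorems use a problem in which a distant point has a smaller empirical loss than every point near $\beta^*$, and keeps this advantage under perturbation.

\begin{prop}\label{prop:hard}
Let $m,\nu,b$ be positive integers with $m\le\nu\le n/b$. Let $q\ge C_1m\nu$ be a power of two and let $0<r\le R$. Put $d'=2qb$ and $\varepsilon=c_1m^{-1/2}\nu^{-3/2}r$. There exist:
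\begin{itemize}
\item a polytope $\cP\subset\R^{d'}$ on which $\|w\|\le2r$, and on which $\|w\|_\infty\le3r/\sqrt{d'}$ if $m=\nu$;
\item a random variable $\zeta$, together with an event $\mathcal G$ of probability at least $1/100$ and a point $w^*\in\cP$, both determined by $n$ independent copies of $\zeta$.
\end{itemize}
For every $\beta^*$ and every linear isometry $U:\R^{d'}\to\R^{pK}$, there is a non-negative convex loss $f_{\beta^*,U}(\cdot;\zeta)$ such that:
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:curv} holds for all $h$.
\item[(ii)] Every subgradient is of the form $Ug+g'$, with $\|g'\|\le C\kappa R$, $\|g\|\le C\kappa rH\sqrt b$ and $\|g\|_\infty\le C\kappa rH\sqrt{b/q}$. Here $H=H(\zeta)$ satisfies $\E H^2\le 10n/(mb)$ and $H\le 4n/(\nu b)+\sqrt{n/(mb)}$.
\item[(iii)] On $\mathcal G$, for every $h$ with $\|h\|\le r/128$ there is $w\in\cP$ with $\|h-Uw\|\le r/64$ such that
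$$\cL_n(\beta^*+Uw^*+e)<\cL_n(\beta^*+h)\quad\text{whenever}\quad\|e\|\le\|h-Uw\|+5\varepsilon,\ \ \|U^Te\|\le2\varepsilon .$$
\end{enumerate}
\end{prop}

As in Feldman's construction \cite{Feldman}, each informative sample rules out a fraction of exponentially many almost orthogonal directions. We also need every empirical minimizer to be bad, as in \cite{BL}, and we need quadratic growth. We get both by taking the loss to be the distance to a random face of a very flat pyramid.

\subsection{Deriving Theorems \ref{thm:any} and \ref{thm:norm}}

It remains to choose $\beta^*$ and $U$ so that the penalty cannot favor the neighborhood of $\beta^*$. A norm is almost affine on the support far from the origin, so it suffices to take $U$ orthogonal to its gradient (Appendix \ref{app:norm}). For an arbitrary penalty we choose $(\beta^*,U)$ at random (Appendix \ref{app:any}). Concentration of measure then shows that any sublevel set of $\Omega$ that comes close to a point of the pyramid comes almost as close to $\beta^*+Uw^*$. This adapts Milman's proof of Dvoretzky's theorem \cite{MS} and a symmetry argument of Schechtman \cite{Schechtman}. We apply them to quantiles, so $\Omega$ needs no continuity and all tuning parameters are treated together.

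\section{Algorithm and upper bounds for the averaged Slope estimator}\label{sec:alg}

\subsection{Averaging Slope fits}

A \emph{Slope fit} on $n_0$ samples minimizes their empirical loss plus $\eta|\beta|_S$, where $\eta=\alpha M/\sqrt{n_0}$ and $\alpha$ is a large constant. The following estimator is a form of subsample bagging \cite{Breiman,BY} with a trimming step.

\medskip
\noindent\textbf{Input:} the data and $M$. \textbf{Output:} the averaged Slope estimator $\bar\beta$.
\begin{enumerate}
\item Put $n_0=2\lfloor n/20\rfloor$. Compute a pilot fit $\tilde\beta$ on the first $n_0$ samples.
\item Arrange the next $9n_0$ samples in a table with $n_0$ rows and $9$ columns.
\item For each of $B=nK$ rounds, shuffle every row uniformly and independently, and compute a fit on each column.
\item Retain the fits whose Slope norm is at most $|\tilde\beta|_S$. Return their average, or $\tilde\beta$ if there is none.
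\end{enumerate}

Trimming is used because $\eta$ may fail to dominate the score on a constant fraction of the columns. Raising $\eta$ to prevent this would cost a logarithm in our bound.

\subsection{Directional strong convexity}

Since $\partial\cL=\E\,\partial f$ \cite{Bertsekas}, we can choose $g_z\in\partial f(\beta^*;z)$ with $\E g_z=0$. As in \cite{CLY}, we use the non-negative convex functions
$$D_z(h)=f(\beta^*+h;z)-f(\beta^*;z)-\ip{g_z}{h},\qquad D_n=\frac1n\sum_{i=1}^nD_{z_i}.$$
Restricted strong convexity would bound $\|h\|$ in terms of $D_n(h)$. Our assumptions give such a bound only at a large cost, but they give it at no cost in each fixed direction. Put $d=sK$ and $\bar R=c_2R/\sqrt{\log(2d)}$.

\begin{theorem}\label{thm:dir}
Let Assumptions \ref{a:lip} and \ref{a:curv} hold. Fix $u$ with $N^*(u)\le1$, and $t\ge1$ with $(M/\kappa)\sqrt{st/n}\le\bar R$. With probability at least $1-e^{-t}$, for all $h$,
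$$\max\Big\{\ip uh,\ \frac{c\,\|h\|}{\sqrt d}\Big\}\le 2T(h)+C\Big(\sqrt{\frac{D_n(h)}\kappa}+\frac{D_n(h)}{\kappa\bar R}+\frac M\kappa\sqrt{\frac{st}n}\Big).$$
\end{theorem}

The proof, in Appendix \ref{app:dir}, is a nonlinear version of the golfing scheme \cite{Gross,CP}. The theorem makes the errors of two fits almost uncorrelated when they share at most half of their data. Averaging then removes the excess error.

\subsection{Error bounds}

\begin{theorem}\label{thm:avg}
Under Assumptions \ref{a:lip}--\ref{a:growth}, for a suitable absolute constant $\alpha$, with probability at least $3/4$,
$$\|\bar\beta-\beta^*\|^2\le C\,\frac{M^2}{\kappa^2}\,\frac{k\log(2ep/k)}n .$$
If $\kappa R\le cM$, this rate is minimax: every estimator has an error of at least this order, with probability at least $c$, on some uniformly Lipschitz problem satisfying the same assumptions.
\end{theorem}

The confidence can be raised in the usual way. If each of $J$ independent estimators is within $r$ of $\beta^*$ with probability at least $3/4$, their geometric median is within $Cr$ with probability at least $1-e^{-cJ}$ \cite[Theorem 3.1]{Minsker}. Splitting the sample therefore gives confidence $1-\delta$, at the cost of a factor $C\log(2/\delta)$ in the bound and in Assumption \ref{a:growth}.

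Our last result shows that a single Slope fit is as good as any norm penalty can be.

\begin{theorem}\label{thm:slope}
For every $\delta\in(0,1)$ there are constants $\alpha_\delta,C_\delta$ such that the following holds. Let Assumptions \ref{a:lip} and \ref{a:curv} hold, and let $n$ be even with $n\ge C_\delta M^2s\sqrt d\log(2d)/(\kappa R)^2$. With probability at least $1-\delta$, the Slope fit $\hat\beta$ on all the data, with $\alpha=\alpha_\delta$, satisfies
$$\|\hat\beta-\beta^*\|^2\le C_\delta\,\frac{M^2}{\kappa^2}\,\frac{s^{3/2}\sqrt K}n .$$
\end{theorem}

This matches case (c) of Theorem \ref{thm:norm}, with $m\asymp\sqrt{kK}$, up to the factor $\log^{3/2}(2ep/k)$.

\appendix

\section{Proof of Proposition \ref{prop:hard}}

For a vector $y$ of length $q$ or $2q$, write $|y|_1=\|y\|_1/q$ and $|y|_2=\|y\|/\sqrt q$. Then $|y|_1\le\sqrt2|y|_2$.

\paragraph{Step 1: a code.} Let $\mathcal A$ be the family of sets $A\subset\{1,\dots,\nu\}$ with $|A|\ge\nu/2$, and put $\mu=m^{-1/2}$. We claim that there is a matrix $V$ with columns $v_A\in\{\pm1\}^q$ such that, for all $x\in\R^{\mathcal A}$,
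\begin{equation}\label{eq:code}
|Vx|_1\ge\tfrac12\|x\|-\mu\|x\|_1,\qquad |Vx|_2\le C(\|x\|+\mu\|x\|_1).
\end{equation}
Take independent uniform signs, and let $\mathcal X=\{x:\|x\|\le1,\ \mu\|x\|_1\le1\}$. Symmetrization and contraction \cite{LT} give
$$\E\sup_{x\in\mathcal X}\big||Vx|_1-\E|Vx|_1\big|\le C\sqrt{m\nu/q}\le1/20$$
when $C_1$ is large. Comparison with Gaussian entries and Chevet's inequality \cite{LT} give $\E\sup_{\mathcal X}|Vx|_2\le C$. With positive probability both suprema are at most four times these bounds. By Khintchine's inequality, $\E|Vx|_1\ge\|x\|/\sqrt2$. Homogeneity now gives \eqref{eq:code}.

\paragraph{Step 2: a pyramid with quadratic growth.} Let $\chi_0,\dots,\chi_\nu\in\{\pm1\}^q$ be distinct rows of a Hadamard matrix. In $\R^{2q}$ define
$$y_A=\Big(v_A,\ \mu\chi_0+\frac{\mu}{\sqrt\nu}\sum_{j\in A}\chi_j\Big),\qquad P=\conv\{0,y_A:A\in\mathcal A\},\qquad P_j=\conv\{0,y_A:A\in\mathcal A,\ j\notin A\}.$$
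We have $1\le|y_A|_2\le\sqrt3$, and $\|y_A\|_\infty\le2$ if $m=\nu$. The functionals $c_j(y)=\ip{(0,\chi_j)}{y}/q$ satisfy $|c_j(y)|\le|y|_1$. Any $y\in P$ can be written $y=\sum_Ax_Ay_A$ with $x\ge0$ and $\|x\|_1\le1$, and then
$$c_0(y)=\mu\|x\|_1,\qquad c_j(y)=\frac\mu{\sqrt\nu}\sum_{A\ni j}x_A\quad(1\le j\le\nu).$$
Let $\phi_j$ be the $|\cdot|_1$-distance to $P_j$. Since $c_j$ vanishes on $P_j$, we have $\phi_j\ge c_j$. Put
$$\bar\phi=\frac1\nu\sum_{j=1}^\nu\phi_j,\qquad \psi=\mu c_0-\frac1{2\nu}\sum_{j=1}^\nu c_j .$$
We claim that
\begin{equation}\label{eq:pyr}
|y|_2^2\le C_2\big(\bar\phi(y)+\psi(y)\big)\qquad\text{for }y\in P.
\end{equation}

Let $x$ represent $y$, and let $x^j$ represent a nearest point of $P_j$, with $x^j_A=0$ whenever $A\ni j$. Then $\mu\|x^j\|_1\le c_0(y)+\phi_j(y)$. Applying \eqref{eq:code} to $x-x^j$ gives $\|x-x^j\|\le4(\phi_j(y)+c_0(y))$. For $x\ne0$ we also have $\|x-x^j\|\ge\sum_{A\ni j}x_A^2/\|x\|$. Because $|A|\ge\nu/2$, the average of the last quantity over $j$ is at least $\|x\|/2$. Hence $\|x\|\le8(\bar\phi+c_0)$, and \eqref{eq:code} yields $|y|_2\le C(\bar\phi+c_0)$. On $P$ we have $\bar\phi\le C$ and $c_0\le\mu$. Since $m\le\nu$, we also have $\psi\ge\mu c_0/2$ on $P$. This proves \eqref{eq:pyr}.

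\paragraph{Step 3: the empirical function.} For non-negative integers $n_1,\dots,n_\nu$ and $\xi\in\R$, let
$$F=\frac4\nu\sum_{j}n_j\phi_j+4\mu\xi c_0+\psi .$$
Call $F$ \emph{favorable} if $\sum_jn_j\le\nu/2$ and $\xi\le-1/2$. In that case $A^*=\{j:n_j=0\}$ belongs to $\mathcal A$. The linear function $\underline F=\frac4\nu\sum_{j\notin A^*}c_j+4\mu\xi c_0+\psi$ is at most $F$, with equality at $y_{A^*}$. Put $\sigma=\mu/(2\nu^{3/2})$. For $A\ne A^*$,
$$\underline F(y_A)-\underline F(y_{A^*})=\sigma\big(7|A\setminus A^*|+|A^*\setminus A|\big)\ge\sigma .$$
Also $\underline F(0)-\underline F(y_{A^*})\ge\mu^2\ge\sigma$. Since $P$ has $|\cdot|_2$-diameter at most $4$, every $y\in P$ satisfies
\begin{equation}\label{eq:slack}
F(y)-F(y_{A^*})\ge\sigma(1-x_{A^*})\ge\tfrac\sigma4|y-y_{A^*}|_2\ge\tfrac\sigma4(1-|y|_2).
\end{equation}

\paragraph{Step 4: a product of pyramids.} Write $w\in\R^{d'}$ as $w=\frac r{\sqrt{qb}}(y^1,\dots,y^b)$, so that $\|w\|^2=\frac{r^2}b\sum_i|y^i|_2^2$. Let $\cP=\{w:y^i\in P\text{ for all }i\}$. It satisfies the stated norm bounds.

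Let $\zeta=(i,i',j,\iota,\varsigma)$ have independent components. Here $i,i'$ are uniform on $\{1,\dots,b\}$, $j$ is uniform on $\{1,\dots,\nu\}$, $\iota$ is Bernoulli with mean $\pi=b\nu/(4n)$, and $\varsigma$ is a uniform sign. Define
$$\varphi_\zeta(w)=C_2\kappa r^2\Big[\frac\iota\pi\phi_j(y^i)+4\mu\sqrt{\frac nb}\,\varsigma\,c_0(y^{i'})+\frac1b\sum_{l=1}^b\psi(y^l)\Big].$$
By \eqref{eq:pyr}, $\E\varphi_\zeta(w)\ge\kappa\|w\|^2$ on $\cP$. Put $H=\iota/\pi+\sqrt{n/(mb)}\ge1$, which obeys the bounds in (ii). The first two terms of $\varphi_\zeta$ contribute at most $4q$ entries to a subgradient, each of size at most $C\kappa rH\sqrt{b/q}$. The third contributes entries of size at most $C\kappa r/\sqrt{qb}$. So the subgradients $g$ of $\varphi_\zeta$ obey the bounds in (ii).

The empirical mean of $\varphi_\zeta$ is $\varphi_n(w)=C_2\kappa r^2\,\frac1b\sum_iF_i(y^i)$, with each $F_i$ as in Step 3. For each $i$, the count $\sum_jn_j$ is binomial with mean $\nu/4$. It is independent of $\xi$, which is symmetric with $\E\xi^2=1$ and $\E\xi^4\le4$. By the Markov and Paley--Zygmund inequalities, $F_i$ is favorable with probability at least $\frac12\cdot\frac9{128}>\frac1{32}$. Hence, with probability at least $1/64$, at least $b/64$ of the $F_i$ are favorable.

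The $|\cdot|_2$-Lipschitz constant $\ell_i$ of $F_i$ has $\E\ell_i^2\le C$, and $\varphi_n$ is Lipschitz with constant $C_2\kappa r(\frac1b\sum_i\ell_i^2)^{1/2}$. Fix $\ell=C\kappa r\ge10\kappa r$ with $C$ large. Then $\E\varphi_\zeta$ is $\ell$-Lipschitz, and the event
$$\mathcal G=\{\varphi_n\text{ is $\ell$-Lipschitz, and at least $b/64$ of the $F_i$ are favorable}\}$$
has probability at least $1/100$. Let $w^*$ minimize $\varphi_n$ on $\cP$; it does so separately in each factor. We have $\frac1b\sum_i|y^i|_2\le\|w\|/r$. So on $\mathcal G$, inequality \eqref{eq:slack} gives
\begin{equation}\label{eq:gap}
\varphi_n(w)-\varphi_n(w^*)\ge C_2\kappa r^2\sigma/512>11\ell\varepsilon\qquad\text{for }w\in\cP,\ \|w\|\le r/128,
\end{equation}
provided $c_1$ is small.

\paragraph{Step 5: the loss.} Put
$$f_0(h;\zeta)=\varphi_\zeta(U^Th)+2\ell\dist(U^Th,\cP)+\ell\|h-UU^Th\|+2\kappa R(\|h\|-4r)_+ .$$
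Set $f_{\beta^*,U}(\beta^*+h;\zeta)=\max\{f_0(h;\zeta)+a,0\}$, where the constant $a$ is so large that $f_0+a>0$ for $\|h\|\le4r$. Property (ii) follows from Step 4 and $r\le R$.

Given $h$, let $w$ be the projection of $U^Th$ on $\cP$. Then $f_0(0;\zeta)=0$ and
$$\E f_0(h;\zeta)\ge\kappa\|w\|^2+\ell\|h-Uw\|+2\kappa R(\|h\|-4r)_+ .$$
If $\|h\|\le8r$, then $\|h\|^2-\|w\|^2\le10r\|h-Uw\|$, so the right side is at least $\kappa\|h\|^2$. Otherwise it is at least $\kappa R\|h\|$. This proves (i).

Now let $\|h\|\le r/128$. Since $0\in\cP$, we have $\|w\|\le r/128$ and $\|h-Uw\|\le r/64$. On $\mathcal G$, for $e$ as in (iii),
\begin{align*}
\cL_n(\beta^*+h)-a&\ge\varphi_n(w)+\ell\|h-Uw\|,\\
\cL_n(\beta^*+Uw^*+e)-a&\le\varphi_n(w^*)+3\ell\|U^Te\|+\ell\|e\|\le\varphi_n(w^*)+\ell\|h-Uw\|+11\ell\varepsilon .
\end{align*}
Together with \eqref{eq:gap}, this proves (iii). \qed

\section{Proof of Theorem \ref{thm:any}}\label{app:any}

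\paragraph{Step 1: parameters.} The assumptions imply $m\le n$. Apply Proposition \ref{prop:hard} with $\nu=m$, with $C_1m^2\le q<2C_1m^2$, and with $r=c\bar r$. Then $\varepsilon=c_1r/m^2$.

In case (a), take $b=1$, and let $\HH$ be the $kK$-dimensional space of vectors supported on $S^*$. In case (b), take $b=\lfloor n/m\rfloor$, and let $\HH$ be the $K$-dimensional space of vectors supported on $S^*$ whose $k$ blocks are equal. In both cases
$$\Lambda:=\lfloor\dim\HH/d'\rfloor\ge C(r/\varepsilon)^2\log(r/\varepsilon),$$
with $C$ as large as we wish. Let $\HH_1,\dots,\HH_{d'}$ be spanned by disjoint groups of $\Lambda$ vectors of the natural orthonormal basis of $\HH$.

Independently for each $i$, draw a uniform orthonormal pair $(v_i,u_i)$ in $\HH_i$. With $Q=6r^2/\varepsilon$ and $Q'=Q/\sqrt{d'}$, define
$$Uw=\sum_iw_iu_i,\qquad X(w)=Q'\sum_i(v_i\cos\theta_i+u_i\sin\theta_i)\ \text{ where }\theta_i=\frac{w_i}{Q'},\qquad\beta^*=X(0).$$
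Then $\|\beta^*\|=Q\le Cm^2\bar r$. The map $X$ is $1$-Lipschitz, and for $w\in\cP$,
\begin{equation}\label{eq:curve}
|\theta_i|\le 3r/Q=\varepsilon/(2r),\qquad\|X(w)-\beta^*-Uw\|\le\tfrac Q2\max_i\theta_i^2\le\varepsilon .
\end{equation}

\paragraph{Step 2: Assumption \ref{a:lip}.} In case (a), with probability at least $0.9$, all the $u_i$ satisfy $\|u_i\|_\infty\le C\sqrt{\log(kK)/\Lambda}$. Call such a draw \emph{admissible}. Each block of $Ug$ then has norm at most
$$\sqrt K\,\|g\|_\infty\max_i\|u_i\|_\infty\le C\kappa rH\sqrt{\log(kK)/k},$$
and $\E H^2\le10n/m$. In case (b), call every draw admissible. There $H\le10$, and each block of $Ug$ has norm $\|g\|/\sqrt k\le C\kappa r\sqrt{n/(mk)}$. In both cases $\|g'\|\le M/2$. By the choice of $r$, Assumption \ref{a:lip} holds for admissible draws, and it holds uniformly in case (b).

We include $(\beta^*,U)$ in the observation: $z=(\beta^*,U,\zeta)$ and $f(\cdot;z)=f_{\beta^*,U}(\cdot;\zeta)$. Thus a single loss serves for all penalties, and only the distribution will depend on $\Omega$.

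\paragraph{Step 3: comparing penalty values.} We use concentration on a product of unit spheres of dimension $\Lambda-2$ with the Euclidean metric \cite[Section 6]{MS}. For $t\ge1$, a $1$-Lipschitz function is within $C\sqrt{t/\Lambda}$ of its mean with probability at least $1-e^{-t}$. Consequently, if a set has measure at least $e^{-t}$, its $C\sqrt{t/\Lambda}$-neighborhood has measure at least $1-e^{-t}$.

For $\rho\ge0$ let $\Omega_\rho(x)=\min_{\|e\|\le\rho}\Omega(x+e)$, where $e$ ranges over $\R^{pK}$. The minimum is attained, and $\Omega_\rho$ is lower semicontinuous. Fix $w,w^*\in\cP$. Rotating each pair $(v_i,u_i)$ in its own plane by a fixed angle preserves its law. We can therefore write
$$X(w)=x_0+\sum_ia_i\omega_i,\qquad X(w^*)=x_0-\sum_ia_i\omega_i,$$
with deterministic $a_i$ satisfying $|a_i|\le|w_i-w_i^*|/2\le3r/\sqrt{d'}$. Given $x_0$, the $\omega_i$ are independent and uniform on spheres of dimension $\Lambda-2$. In particular, $X(w)$ and $X(w^*)$ have the same conditional law.

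Given $x_0$, let $\vartheta\in\R\cup\{+\infty\}$ be an $e^{-t}$-quantile of $\Omega_\rho(X(w))$. With probability at least $1-e^{-t}$ we have $\Omega_\rho(X(w))\ge\vartheta$. The set $\{\Omega_\rho\le\vartheta\}$ has conditional probability at least $e^{-t}$. So, with probability at least $1-e^{-t}$, the point $X(w^*)$ lies within $Cr\sqrt{t/(d'\Lambda)}$ of this set. For $t=Cd'\log(r/\varepsilon)$, this distance is at most $\varepsilon$. Hence, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:comp}
\Omega_{\rho+\varepsilon}(X(w^*))\le\Omega_\rho(X(w)).
\end{equation}
Let $\mathcal N\subset\cP$ be an $\varepsilon$-net of size at most $(Cr/\varepsilon)^{d'}$, and let $\mathcal R=\varepsilon\mathbb N\cap[0,r]$. By a union bound, with probability at least $0.9$, inequality \eqref{eq:comp} holds for all $w\in\mathcal N$ and $\rho\in\mathcal R$.

\paragraph{Step 4: the minimizing displacement is almost orthogonal to $U$.} For $\rho\in\mathcal R$, choose $e_\rho$ attaining $\Omega_\rho(X(w^*))$, as a function of $X(w^*)$ alone. Let $X_i$ be the component of $X(w^*)$ in $\HH_i$, and let $\theta_i=w_i^*/Q'$. Then $u_i=(X_i/Q')\sin\theta_i+\omega_i'\cos\theta_i$. Given $X(w^*)$, the $\omega'_i$ are independent and uniform on the unit spheres of $\HH_i\cap X_i^\perp$. By \eqref{eq:curve},
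$$\|U^Te_\rho\|\le\frac\varepsilon2+\Big(\sum_i\ip{\omega'_i}{e_\rho}^2\Big)^{1/2}.$$
The last term is $r$-Lipschitz in $\omega'$ and has mean at most $r/\sqrt{\Lambda-1}$. By concentration, with probability at least $0.9$, we have $\|U^Te_\rho\|\le\varepsilon$ for all $\rho\in\mathcal R$.

\paragraph{Step 5: conclusion.} The event $\mathcal G$ and the point $w^*$ are independent of the pairs $(v_i,u_i)$. By Fubini's theorem, there is an admissible draw for which $\mathcal G$ and the conclusions of Steps 3 and 4 hold together with probability at least $0.7/100$ over the data. Fix this draw and work on that event.

Let $\|h\|\le r/128$, and let $w$ be given by Proposition \ref{prop:hard}(iii). Choose $\tilde w\in\mathcal N$ within $\varepsilon$ of $w$, and $\rho\in\mathcal R$ with $2\varepsilon\le\rho-\|h-Uw\|\le3\varepsilon$. By \eqref{eq:curve}, $\|\beta^*+h-X(\tilde w)\|\le\rho$. So the point $\beta'=X(w^*)+e_{\rho+\varepsilon}$ satisfies
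$$\Omega(\beta')=\Omega_{\rho+\varepsilon}(X(w^*))\le\Omega_\rho(X(\tilde w))\le\Omega(\beta^*+h).$$
The vector $e=\beta'-\beta^*-Uw^*$ has $\|e\|\le\|h-Uw\|+5\varepsilon$ and $\|U^Te\|\le2\varepsilon$. Therefore $\cL_n(\beta')<\cL_n(\beta^*+h)$, and $\beta^*+h\notin\Path(\Omega)$. \qed

\section{Proof of Theorem \ref{thm:norm}}\label{app:norm}

Take $b=1$ and $r^2=cm\rho_n^2$. Take $\nu=m$ in case (c) and $\nu=\lceil\sqrt{nm}\rceil$ in case (d), so that $m\le\nu\le n$. Let $q$ be the largest power of two with $4q\le kK$. Then $q\ge C_1m\nu$, and Proposition \ref{prop:hard} applies.

Let $\HH$ be the space of vectors supported on $S^*$. We use isometries $U$ whose $2q$ columns are supported on disjoint pairs of coordinates of $\HH$. Each block of $Ug$ then has norm at most $\sqrt K\|g\|_\infty\le C\kappa rH/\sqrt k$. We have $\E H^2\le10n/m$, and $H\le5\sqrt{n/m}$ in case (d). So Assumption \ref{a:lip} holds, uniformly in case (d). As before, $(\beta^*,U)$ is part of the observation.

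Suppose that $\Omega$ is a norm. Its restriction to $\HH$ is differentiable at some $x_0\ne0$, with gradient $a\in\HH\setminus\{0\}$. Every subgradient of $\Omega$ at $x_0$ has projection $a$ on $\HH$. The directional derivative therefore satisfies
$$\Omega'(x_0;h+v)=\Omega'(x_0;h)+\ip av\qquad\text{for all }h\text{ and all }v\in\HH.$$
Choose each column of $U$ orthogonal to $a$, which is possible within each pair of coordinates. For $\|h\|\le r/128$ put
$$h'=Uw^*+e,\qquad e=h-UU^Th-\varepsilon a/\|a\| .$$
Then $\Omega'(x_0;h')=\Omega'(x_0;h)-\varepsilon\|a\|$. As $t\to\infty$, the function $\Omega(tx_0+\cdot)-\Omega(tx_0)$ decreases to $\Omega'(x_0;\cdot)$, uniformly on bounded sets by Dini's theorem. So for $\beta^*=tx_0$ with a large deterministic $t$, we have $\Omega(\beta^*+h')\le\Omega(\beta^*+h)$ for all such $h$ and all $w^*\in\cP$. Moreover $U^Te=0$, and $\|e\|\le\|h-Uw\|+\varepsilon$ for every $w$. On $\mathcal G$, Proposition \ref{prop:hard}(iii) shows that $\beta^*+h\notin\Path(\Omega)$.

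If $\Omega$ depends only on the support, take any such $U$, and take $\beta^*\in\HH$ with all $kK$ entries larger than $4r$. Use $e=h-UU^Th$. Then $\beta^*+h$ and $\beta^*+h'$ have the same support, and the same conclusion follows. \qed

\section{Proof of Theorem \ref{thm:dir}}\label{app:dir}

In the proofs of the upper bounds we divide $f$ by $\kappa$, so that $\kappa=1$. We put $G=M\sqrt s$, and note that $R\le G$.

\subsection{A bound for random vectors}

The first part of the next lemma is the order statistics argument of \cite{BLT,Dedieu}. It needs no independence between blocks.

\begin{lemma}\label{lem:noise}
Let $t\ge1$.
\begin{enumerate}
\item[(i)] If $\E\exp(\|\xi_j\|^2/\sigma^2)\le2$ for every block $j$, then $\PP(N^*(\xi)>5\sigma\sqrt{st})\le e^{-t}$.
\item[(ii)] Part (i) applies with $\sigma^2=4K$ to a standard Gaussian vector. It applies with $\sigma^2=6\sum_ia_i^2$ to a sum of independent centered vectors, the $i$-th of which has all block norms at most $a_i$.
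\item[(iii)] If $\xi(z)$ has all block norms at most $2M(z)$, then $\E N^*\big(\frac1n\sum_i\xi(z_i)-\E\xi\big)^2\le CG^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability at least $1-e^{-t}$ we have $\sum_j\exp(\|\xi_j\|^2/\sigma^2)\le2pe^t$. Then $\|\xi\|_{(j)}^2\le\sigma^2\log(2pe^t/j)\le\sigma^2t\lambda_j^2$ for all $j$. Hence
$$\ip\xi h\le\sigma\sqrt t\,|h|_S\le\sigma\sqrt{st}\,(\|h\|+4T(h)),$$
which gives (i). The Gaussian case of (ii) is a direct computation. The other case follows by integrating Pinelis' bound $\PP(\|\xi_j\|\ge x)\le2\exp(-x^2/(2\sum_ia_i^2))$ \cite[Theorem 3.5]{Pinelis}. For (iii), symmetrize and apply (ii) conditionally on the data.
\end{proof}

\subsection{The golfing argument}

For a set $I$ of samples, $D_I$ denotes the average of $D_z$ over $I$.

\paragraph{Step 1: one batch.} Let $N^*(u)=1$ and $0<\tau\le R/2$. Consider the convex function
$$w\mapsto\E D_z(w)+\tau\big(\tfrac32T(w)-\ip uw\big).$$
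It vanishes at $0$. Outside the cone it is at least $\tau T(w)/2>0$. Inside the cone it is positive when $\|w\|>\tau$, by \eqref{eq:curv}. So it has a minimizer $w$, and $N(w)\le\tau$. By optimality, there are subgradients $g'_z\in\partial D_z(w)$ and a vector $v$ with $|\ip v\cdot|\le T(\cdot)$ such that $\E g'_z=\tau(u-\frac32v)$.

Let $\bar g'$ be the average of $g'_z$ over a batch $I$, and put $u'=(\E g'_z-\bar g')/\tau$. Since $D_z(w)\ge0$, convexity gives $D_I(h)\ge\ip{\bar g'}{h-w}$. Thus, for all $h$,
\begin{equation}\label{eq:step}
\ip{u-u'}h\le\tfrac32T(h)+D_I(h)/\tau+\tfrac52\tau+N^*(u')\tau .
\end{equation}
By Lemma \ref{lem:noise}(iii), $\E N^*(u')\le10^{-4}$ if $\tau=C_3G/\sqrt{|I|}$ with $C_3\ge1$ large.

\paragraph{Step 2: a chain of batches.} Take $n'$ samples with $\rho:=G/\sqrt{n'}\le4\bar R$, and put $J=\lceil C\log(2d)\rceil$. For small $c_2$ we have $n'\ge8J$. Form disjoint batches $I_0,\dots,I_{J-1}$ with $|I_j|=\lfloor\frac{n'}4(2^{-j}+J^{-1})\rfloor$. Again for small $c_2$, the values $\tau_j=C_3G/\sqrt{|I_j|}$ satisfy
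$$\rho\le\tau_j\le C\rho\min\{2^{j/2},\sqrt J\}\le R/2 .$$
Also $D_{I_j}\le8\cdot2^jD_{n'}$.

Set $u_0=u$. Apply Step 1 to $u_j/N^*(u_j)$ on the batch $I_j$, and let $u_{j+1}=N^*(u_j)u'$; if $u_j=0$, let $u_{j+1}=0$. Then $\E N^*(u_j)\le10^{-4j}$. With probability at least $0.999$, we have $N^*(u_j)\le8^{-j}$ for all $j$. Multiplying \eqref{eq:step} by $N^*(u_j)$ and summing gives, for all $h$,
\begin{equation}\label{eq:chain}
\ip uh\le\Xi(h):=\tfrac74T(h)+C\big(D_{n'}(h)/\rho+\rho\big)+8^{-J}N(h).
\end{equation}

\paragraph{Step 3: removing the remainder.} Let $\gamma$ be an independent standard Gaussian vector. By Fubini's theorem and Markov's inequality, with probability at least $0.99$ over the samples, \eqref{eq:chain} holds with $\gamma/N^*(\gamma)$ in place of $u$ for a set of $\gamma$ of measure at least $0.9$. Lemma \ref{lem:noise} gives $\PP(N^*(\gamma)\le C\sqrt d)\ge0.95$. For each $h$ we have $\PP(\ip\gamma h\ge\|h\|/2)\ge0.3$. These three sets of $\gamma$ intersect. Since also $T\le\Xi$, we get $N(h)\le C\sqrt d\,\Xi(h)$ for all $h$, with a constant that does not depend on $J$.

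If the constant in $J$ is large, it follows that $8^{-J}N\le\Xi/8$. So, with probability at least $0.98$, for all $h$,
\begin{equation}\label{eq:chain2}
\max\{\ip uh,\ c\|h\|/\sqrt d\}\le\Xi(h)\le2T(h)+C\big(D_{n'}(h)/\rho+\rho\big).
\end{equation}

\paragraph{Step 4: confidence.} Split the $n$ samples into $\lceil5t\rceil$ groups of size $n'=\lfloor n/\lceil5t\rceil\rfloor\ge n/(12t)$. Then $\rho\le4\bar R$. By Hoeffding's inequality, \eqref{eq:chain2} holds on at least half of the groups with probability at least $1-e^{-2t}$. Average over these groups and use $D_z\ge0$. The left side of \eqref{eq:chain2} is then at most
$$2T(h)+C\big(D_n(h)/\rho(t)+\rho(t)\big),\qquad\text{where }\rho(t)=G\sqrt{t/n}.$$
Apply this with $4^lt$ in place of $t$, for every $l\ge0$ with $\rho(4^lt)\le\bar R$. The failure probabilities sum to at most $e^{-t}$. For each $h$, the best choice of $l$ gives the bound $2T(h)+C(\sqrt{D_n(h)}+D_n(h)/\bar R+\rho(t))$. \qed

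\section{Proof of Theorem \ref{thm:avg}}

\subsection{A single fit}

Consider a Slope fit $\beta^*+h$ on a set $I$ of $n_0$ samples, with $\alpha\ge1$. Let $\bar g^1,\bar g^2$ be the averages of $g_z$ over the two halves of $I$, and let $\bar g$ be their mean. Put
$$r_0=\eta\sqrt s=\frac{\alpha G}{\sqrt{n_0}},\qquad Y=\frac{N^*(\bar g^1)+N^*(\bar g^2)}2,\qquad\Delta=\eta\big(|\beta^*+h|_S-|\beta^*|_S\big).$$
Lemma \ref{lem:noise}(iii) gives $\E Y^2\le Cr_0^2/\alpha^2$.

\begin{lemma}\label{lem:fit}
Let $t\ge1$ and $r_0\sqrt t\le c\bar R$. On an event of probability at least $1-3e^{-t}$, the following holds. Suppose that $Y\le c\bar R$, and that $Y\le r_0/2$ or $\Delta\le C_4r_0^2$. Then
$$T(h)+\sqrt{D_I(h)}+D_I(h)/\bar R\le C(Y+r_0\sqrt t).$$
In the case $Y\le r_0/2$ we also have $\Delta\le Cr_0^2\sqrt t$. The constants depend on $C_4$ only in the other case.
\end{lemma}

\begin{proof}
Order the blocks in $S^*$ by decreasing $\|\beta^*_j\|$. Let $a_j=\lambda_{\mathrm{rank}(j)}\beta_j^*/(\sqrt s\|\beta^*_j\|)$ when $\beta_j^*\neq0$, and $a_j=0$ otherwise. Then $N^*(a)\le\|a\|\le1$. The Slope norm is a maximum over assignments of weights to blocks. Giving the first $k$ weights to $S^*$ in the above order yields $\Delta\ge r_0(\ip ah+4T(h))$. Optimality of the fit gives $D_I(h)+\Delta\le-\ip{\bar g}h$.

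Apply Theorem \ref{thm:dir} three times: to $-a$ on $I$, to the direction of $-\bar g^1$ on the second half, and to the direction of $-\bar g^2$ on the first half. On each half, the average of $D_z$ is at most $2D_I$. With $\Gamma=\sqrt{D_I(h)}+D_I(h)/\bar R+r_0\sqrt t$, we obtain
$$\Delta\ge r_0(2T(h)-C\Gamma),\qquad D_I(h)+\Delta\le Y(2T(h)+C\Gamma).$$
Under either hypothesis these inequalities imply $T(h)\le C\Gamma$. They then give $D_I(h)\le C(Y+r_0)\Gamma$. Since $C(Y+r_0)\le\bar R/2$, solving this inequality gives $\Gamma\le C(Y+r_0\sqrt t)$. Finally $\Delta\le CY\Gamma$.
\end{proof}

\subsection{The upper bound}

Put $t_*=C\log(2nK)$. By Assumption \ref{a:growth}, $r_0\sqrt{t_*}$ is as small a multiple of $\bar R$ as we need. The same assumption gives $d\le nK=B$ and $n_0\ge4\log d$. For a column $I$ of the table, write $h_I,Y_I,\Delta_I$ for the quantities above.

\paragraph{Step 1: the pilot.} Apply Lemma \ref{lem:fit} to the pilot with $t=10$, and take $\alpha$ large. With probability at least $0.99$, the pilot has $\Delta\le C_4r_0^2$ for an absolute constant $C_4$. Every retained fit then has $\Delta_I\le C_4r_0^2$. In Steps 2 and 3 we condition on such a pilot.

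The pilot and the nine fits of any one round are i.i.d. So a round retains nothing with probability at most $1/10$. By Markov's inequality, at least $B/2$ fits are retained with probability at least $4/5$.

\paragraph{Step 2: truncation.} For large $\alpha$, the following holds with probability at least $0.99$. The sum of $M(z)^2$ over the table is at most $\alpha^2M^2n_0$, and on each half of the rows the mean of $g_z$ has $N^*$-norm at most $r_0$. Given such a table, the entries of a shuffled column are independent. Lemma \ref{lem:noise}(ii) then gives $Y_I\le C_5r_0\sqrt{t_*}$, except with probability $2e^{-t_*}$.

Next apply Lemma \ref{lem:fit} and the bound on $\|h\|$ in Theorem \ref{thm:dir}, both with $t=t_*$ and without conditioning on the table. Take a union bound over the $9B$ columns. With probability at least $0.98$, every retained fit has $h_I=Z_I$, where
$$Z_I=h_I\,\mathbf 1\big\{I\text{ is retained},\ Y_I\le C_5r_0\sqrt{t_*},\ \|h_I\|\le Cr_0\sqrt{dt_*}\big\}.$$

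\paragraph{Step 3: moments.} Condition also on the shuffles. Then $Z_I$ is a function of the i.i.d.\ samples in $I$. Let $I''\subset I$ have at least $n_0/2$ elements, and let $u$ be a unit vector independent of the samples in $I''$. Apply Theorem \ref{thm:dir} on $I''$, where $D_{I''}\le2D_I$, and combine it with Lemma \ref{lem:fit}. This gives
$$\PP\big(\ip u{Z_I}>C(Y_I+r_0\sqrt t)\big)\le4e^{-t}\qquad\text{for }1\le t\le t_* .$$
The same bound holds for $\|Z_I\|/\sqrt d$. We always have $\|Z_I\|\le Cr_0\sqrt{dt_*}$, and $dt_*e^{-t_*}\le1$. Integration yields
\begin{equation}\label{eq:mom}
\E\ip u{Z_I}_+^2\le Cr_0^2,\qquad\E\|Z_I\|^2\le Cd\,r_0^2 .
\end{equation}

Let $I,I'$ be columns with $|I\cap I'|\le n_0/2$. Let $v,v'$ be the conditional means of $Z_I,Z_{I'}$ given the samples in $I\cap I'$. By conditional independence, $\E\ip{Z_I}{Z_{I'}}=\E\ip v{v'}$. The direction $u=v/\|v\|$, chosen arbitrarily when $v=0$, is independent of the samples in $I\setminus I'$. So \eqref{eq:mom} gives
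$$\E\|v\|^2=\E\big[\|v\|\ip u{Z_I}\big]\le Cr_0\big(\E\|v\|^2\big)^{1/2}.$$
The same holds for $v'$. Hence $\E\ip{Z_I}{Z_{I'}}\le Cr_0^2$.

For columns from different rounds, $|I\cap I'|$ is binomial with parameters $n_0$ and $1/9$. It exceeds $n_0/2$ with probability at most $e^{-n_0/4}\le1/d$. In that case, and for the $81B$ pairs of columns from a common round, we use the second bound in \eqref{eq:mom}. Averaging over the shuffles,
$$\E\Big\|\sum_IZ_I\Big\|^2\le C(Bd+B^2)r_0^2\le CB^2r_0^2 .$$

\paragraph{Step 4: conclusion.} With probability at least $0.99$, we have $\|\sum_IZ_I\|\le CBr_0$. The failure probabilities add up to at most $0.01+0.2+0.02+0.01<1/4$. On the remaining event,
$$\|\bar\beta-\beta^*\|\le\frac2B\Big\|\sum_IZ_I\Big\|\le Cr_0 .$$

\subsection{The minimax lower bound}

This is the standard reduction to estimating a sparse mean. Let $\mathrm{hub}(x)=x^2$ for $|x|\le2R$, extended by its tangent lines. Let $\beta_{j1}$ be the first coordinate of block $j$, and let $\beta^\circ$ collect all the other coordinates. Take $z\in\{\pm M/2\}^p$ and
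$$f(\beta;z)=\Big(a+\sum_j\big[\mathrm{hub}(\beta_{j1})-z_j\beta_{j1}\big]+2R\|\beta^\circ\|\Big)_+,$$
with $a$ large. This loss is uniformly Lipschitz when $R\le cM$. Suppose that $(\beta^*)^\circ=0$, that $|\beta^*_{j1}|\le R$, and that the $z_j$ are independent with means $2\beta^*_{j1}$. Then \eqref{eq:curv} holds for all $h$. The Kullback--Leibler divergence between two such samples is at most $Cn/M^2$ times the squared distance between their parameters.

By the sparse Varshamov--Gilbert lemma \cite{Massart}, there is a family of $k$-sparse vectors in $\{0,\pm1\}^p$ with pairwise Hamming distances at least $ck$ and log-cardinality at least $cs$. Scale them by $cM\sqrt{s/(kn)}$, which is at most $R$ by Assumption \ref{a:growth}. Fano's inequality in Birg\'e's form \cite{Massart} shows that every estimator has squared error at least $cM^2s/n$, with probability at least $c$, at one of these parameters. \qed

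\section{Proof of Theorem \ref{thm:slope}}

Here $n_0=n$, and constants may depend on $\delta$. Let $D^1,D^2$ be the averages of $D_z$ over the two halves of the sample. For large $\alpha$, Lemma \ref{lem:fit} shows that, with probability at least $1-\delta/2$, the error $\hat\beta-\beta^*$ lies in $\mathcal K_1\cap\mathcal K_2$, where
$$\mathcal K_l=\{h:\ D^l(h)\le Cr_0^2,\ T(h)\le Cr_0\}.$$
These two sets are independent and convex, and they contain $0$. Put $r=C'd^{1/4}r_0$ with $C'\ge1$. It suffices to show that, with probability at least $1-\delta/2$, they have no common point of norm $r$. The constants below do not depend on $C'$.

By Theorem \ref{thm:dir}, for each fixed $u$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:supp}
\sup_{h\in\mathcal K_l}\ip uh\le CN^*(u)\,r_0\sqrt t .
\end{equation}
The condition on $n$ makes this valid for all the values $1\le t\le C\sqrt d$ used below.

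First apply \eqref{eq:supp} to $\mathcal K_1$, with a standard Gaussian vector $\gamma$ and a constant $t$. By Fubini's theorem and Lemma \ref{lem:noise}, with probability at least $1-\delta/4$ over the first half, the median over $\gamma$ of $\sup_{h\in\mathcal K_1}\ip\gamma h$ is at most $Cr_0\sqrt d$. Let $\Sigma=\{h\in\mathcal K_1:\|h\|=r\}$. If $\Sigma$ is empty we are done. Otherwise, Gaussian concentration gives $\E_\gamma\sup_{h\in\Sigma}\ip\gamma h\le C(r_0\sqrt d+r)$. By Sudakov's inequality \cite{LT}, $\Sigma$ contains an $r/2$-net with log-cardinality at most $C(1+dr_0^2/r^2)\le C\sqrt d$.

This net is independent of the second half. Apply \eqref{eq:supp} to $\mathcal K_2$, with $t=C\sqrt d$ and $u=x/r$ for every $x$ in the net. With probability at least $1-\delta/4$, all these suprema are at most $Cr_0d^{1/4}$. This is less than $r/2$ when $C'$ is large. But every $h\in\Sigma$ has $\ip{x/r}h\ge r/2$ for some $x$ in the net. Hence $\Sigma\cap\mathcal K_2$ is empty. \qed

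\end{document}
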